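\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm, enumerate}
\allowdisplaybreaks
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\sk}{\operatorname{sk}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Panel Data Estimation of Individual Demand with Market-Level Shocks and No Instruments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether panel data on consumers can replace price instruments when demand is hit by unobserved market-level shocks that are arbitrarily related to prices. With two or more goods the answer is generically yes. A change in prices moves every consumer's demand through a symmetric matrix, while a change in tastes generally does not. We show that this identifies individual demand nonparametrically, with no instrument, covariance restriction, or model of supply. In discrete choice models identification can fail if and only if the shock contains a component that every consumer treats as a price. We give an estimator that chooses weights on time periods to make the estimated Slutsky matrices symmetric. With $N$ consumers, $T$ periods, $J$ goods, and $K$ shocks, it estimates nonparametric price effects at rate $T^{-1/(J+K+4)}+N^{-1/4}$, up to a logarithm in the second term, and no estimator can do better. With many consumers this is the rate attainable if prices were randomized and the shocks observed.
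\end{abstract}

\section{Introduction}

Prices are endogenous because they respond to shifts in demand that the econometrician does not see. Building on Kennan (1989), Moon and Newey (2026) show that one kind of shift is nearly harmless in a consumer panel. A consumer's own taste shock has little effect on the price in a large market, so fixed effects estimators of linear demand have small bias. Their argument does not cover shocks that reach many consumers at once, such as advertising, weather, or unobserved quality, except through observed regressors or an additive time effect. These are the shocks that lead empirical work in industrial organization to rely on instruments. This paper studies whether individual demand can be learned from a panel when they are present.

We find that it generically can, provided there are at least two goods. The common shock may have any finite dimension, enter each consumer's demand in a different and unknown way, and be arbitrarily related to prices. Prices may be any function of the common and idiosyncratic shocks of all consumers at all dates. We do need prices to vary when the common shock is held fixed, as they will if costs vary. The source of that variation need not be observed, or be independent of anything.

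The idea is as follows. With many consumers the panel reveals the directions in which common shocks move the cross section of quantities. It does not directly reveal how those shocks move with prices. This unknown comovement, however, is the same for all consumers, and each consumer supplies restrictions on it through Slutsky symmetry. Attributing part of a taste change to prices makes some consumer's cross-price effects asymmetric, unless exposures to the shock are aligned in a special way. With one shock per good and at least three goods, three generic consumers are enough to rule that out.

We begin with linear demand, where the identifying condition is necessary and sufficient and the estimator solves a quadratic program. We then prove identification of nonparametric, nonseparable demand, including counterfactual demand and consumer surplus. For discrete choice we characterize the exceptions exactly. Finally, we estimate the nonparametric model from the raw panel and give a lower bound that matches the rate up to a logarithm.

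The results have limits. They say nothing about a single good. They use symmetry of each consumer's mean demand, which holds under quasilinear or homothetic preferences with unrestricted heterogeneity, but not under all income effects (Lewbel, 2001). We bound the error when symmetry fails. Also, the usual specification in which everyone values unobserved quality equally is one of the exceptions, although diversion ratios are identified even there if price coefficients are constant over time.

Several literatures are related. Berry, Levinsohn, and Pakes (1995), Berry and Haile (2014), and Borusyak et al.\ (2026) use instruments, and Fuertes-Pina (2026) uses a control function built from them. The closest result for consumer-level data is Berry and Haile (2024), who need instruments for prices but not for quantities. They use an index restriction and one shock per good, and do not assume utility maximization. We use utility maximization and need neither those restrictions nor instruments. Chernozhukov et al.\ (2026) estimate nonseparable individual demand from panels under time homogeneity, which excludes unobserved common shocks correlated with prices. Instrument-free methods such as Rigobon (2003) and MacKay and Miller (2025) restrict the covariances of demand and supply shocks, which we leave free.

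That cross-equation restrictions can aid identification is classical (Kelly, 1975). Browning and Chiappori (1998) observed that an unobserved variable that moves with prices, in their case a Pareto weight, adds a low rank asymmetric term to a household's Slutsky matrix. We use the same algebra, together with the fact that our unobserved variable is shared by many consumers. Symmetry is put to other identifying uses by Allen and Rehbeck (2019) and Abaluck and Adams-Prassl (2021). In factor models (Pesaran, 2006; Bai, 2009), unit-specific coefficients on a regressor common to all units cannot be separated from the factors without further restrictions. Wang et al.\ (2017) use zero or sparse coefficients for this purpose, and symmetry plays that role here. Our way of matching similar periods is taken from Zhang, Levina, and Zhu (2017), and local linear approximation of a nonlinear factor model follows Feng (2026).

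Section \ref{sec2} treats linear demand and Section \ref{sec3} identification of nonparametric demand. Section \ref{sec4} treats discrete choice and Section \ref{sec5} nonparametric estimation. The Appendix contains the proofs.

\section{A Linear Demand Model with Market-Level Shocks}\label{sec2}

This section uses a linear model to show how symmetry removes the bias from common shocks, and introduces the estimator.

A market sells $J\ge2$ goods at prices $p_t\in\R^J$ in periods $t=1,\dots,T$. We observe prices and the purchases $q_{it}\in\R^J$ of $N$ consumers. The market may contain any number of others. Demand is
\[
q_{it}=\alpha_i+B_ip_t+\Lambda_i\xi_t+\eta_{it},
\]
where $\xi_t\in\R^K$ is an unobserved common shock and $K$ is unknown. There is no supply equation. The pairs $(p_t,\xi_t)$ are arbitrary random vectors and may depend on all the $\eta$'s.

We write $|\cdot|$ for the Euclidean or Frobenius norm, $e_j$ for the $j$th unit vector, and $\sk(A)=(A-A')/2$. Dropping the subscript $i$ denotes the collection over consumers, so that $B=(B_i)_i$ and $\Lambda\Gamma=(\Lambda_i\Gamma)_i$. For such collections $\|B\|_N^2=N^{-1}\sum_i|B_i|^2$, with inner product $\langle\cdot,\cdot\rangle_N$.

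Ignoring $\eta_{it}$, a regression of $q_{it}$ on $p_t$ and a constant gives $B_i+\Lambda_i\Gamma$, where $\Gamma$ is the $K\times J$ slope in the regression of $\xi_t$ on $p_t$. If $B_i$ is symmetric, the antisymmetric part of this estimate is $\sk(\Lambda_i\Gamma)$. For example, let $J=2$ and $K=1$. A consumer with $\Lambda_i=e_1$ has estimated cross-price effects that differ by $\Gamma_2$. A consumer with $\Lambda_i=e_2$ has cross-price effects that differ by $\Gamma_1$. Together they determine the bias for everyone. The general condition is the following.

\begin{assumption}\label{a1}
(i) Each $B_i$ is symmetric. (ii) There is $\kappa\in(0,1]$ such that $\|\sk(\Lambda\Gamma)\|_N\ge\kappa\|\Lambda\Gamma\|_N$ for every $K\times J$ matrix $\Gamma$.
\end{assumption}

Part (ii) holds for some $\kappa$ exactly when the matrices $\Lambda_i\Gamma$ cannot all be symmetric without all being zero. It fails for an additive time effect, where $\Lambda_i=I$ for every $i$. Differences in exposure to the shock are therefore the source of identification. The next result shows that the condition cannot be dropped and that it usually holds.

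\begin{theorem}\label{t1}
\begin{enumerate}[(a)]
\item If Assumption \ref{a1}(i) holds and (ii) fails, then a continuum of distinct symmetric slopes $B$ generate the same data.
\item Let $n=2K$, or let $J\ge3$ and $n=3\lceil K/J\rceil$. For Lebesgue almost every $(\Lambda_1,\dots,\Lambda_n)$, the only $\Gamma$ that makes $\Lambda_1\Gamma,\dots,\Lambda_n\Gamma$ all symmetric is $\Gamma=0$.
\end{enumerate}
\end{theorem}

To estimate $B$ we do not need to estimate $\Lambda$, $\xi$, or $K$. For weights $W=(w_t)$ with $w_t\in\R^J$, let $B_i(W)=\sum_tq_{it}w_t'$. Define $\hat B=B(\hat W)$, where $\hat W$ solves
\begin{equation}\label{prog}
\min_W\ \|\sk B(W)\|_N^2+\lambda^2|W|^2
\quad\text{subject to}\quad \sum_tw_t=0,\quad\sum_tp_tw_t'=I .
\end{equation}
The constraints make $B_i(W)$ the instrumental variables estimator with instrument $w_t$. The objective selects the instrument under which consumers look most nearly rational. As $\lambda\to\infty$ the solution becomes least squares for each consumer.

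\begin{assumption}\label{a2}
The $\eta_{it}$ are independent over $i$ and $t$, with mean zero and $E\exp(|\eta_{it}|^2/L^2)\le2$.
\end{assumption}

Let $\tilde p_t$ be the sample residual from regressing $p_t$ on $(1,\xi_t)$, and let $\nu^2$ be the smallest eigenvalue of $T^{-1}\sum_t\tilde p_t\tilde p_t'$. This measures how much prices vary given the common shock.

\begin{theorem}\label{t2}
Suppose Assumptions \ref{a1} and \ref{a2} hold and $\lambda=(1+T/N)^{1/2}$. Outside an event of probability $e^{-(N+T)}$, whenever $\nu>0$,
\[
\|\hat B-B\|_N\le\frac{C}{\kappa\nu}\left(\frac1{\sqrt T}+\frac1{\sqrt N}\right),
\]
where $C$ depends only on $J$ and $L$. Without Assumption \ref{a1}(i), the same holds with $C\|\sk B\|_N/\kappa$ added to the right side.
\end{theorem}

The term $T^{-1/2}$ is the order of the least squares error when prices are randomized. The term $N^{-1/2}$ is the cost of leaving price formation unrestricted, and it is unavoidable even for $K=0$. To see this, let $\eta_{it}$ be standard normal with cross-sectional mean $\bar\eta_t$, and take $\alpha_i=0$, $p_t=\pm\sqrt N\bar\eta_t$, and $B_i=-(1\pm N^{-1/2})I$. With either sign, $q_{it}=-p_t+\eta_{it}-\bar\eta_t$, and $p_t$ is standard normal and independent of the deviations $\eta_{it}-\bar\eta_t$. The two models give the same distribution of data for every $T$.

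\section{A Nonparametric Demand Model with Market-Level Shocks}\label{sec3}

This section shows that identification does not depend on linearity. Let
\[
q_{it}=f_i(p_t,\xi_t,\eta_{it}),\qquad D_i(p,\xi)=E[f_i(p,\xi,\eta_{it})],
\]
where the expectation is taken at fixed $(p,\xi)$. The unknown function $f_i$ absorbs all fixed effects, and $\eta_{it}$ may have any dimension. We call $s=(p,\xi)$ the state and write $\Lambda_i(s)=\partial_\xi D_i(s)$.

Under quasilinear utility, with continuous or discrete choice, $-D_i$ is the price gradient of expected consumer surplus. Under homothetic preferences, with $q_{it}$ denoting budget shares and $p_t$ log prices, $D_i$ is the gradient of the expected log cost of living. In both cases $\partial_pD_i$ is symmetric however $\eta_{it}$ enters preferences.

A \emph{structure} consists of a dimension $K$, an open set of states $S\subset\R^{J+K}$, and a function $D_i$ on $S$ for each consumer in a finite or infinite population. Define
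\[
\Phi(p,\xi)=\big(p,(D_i(p,\xi))_i\big).
\]
We call $\Phi(S)$ the \emph{equilibrium set}. It lists the combinations of prices and mean purchases that occur, without saying which of them share a value of $\xi$. A large panel reveals this set, as Theorem \ref{t5} will show. The identification problem is to find the demand curves inside it.

\begin{assumption}\label{a3}
(i) Each $D_i$ is continuously differentiable and $\partial_pD_i$ is symmetric. (ii) $\Phi$ is one-to-one, its inverse is continuous under coordinatewise convergence, and $\bigcap_i\ker\Lambda_i(s)=\{0\}$ for all $s\in S$.
\end{assumption}

Part (ii) says that different shocks lead to different demand for someone. Unlike the usual invertibility conditions, it allows more shocks than goods.

\begin{assumption}\label{a4}
For $s$ in a dense subset of $S$, the only $\Gamma$ that makes $\Lambda_i(s)\Gamma$ symmetric for all $i$ is $\Gamma=0$.
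\end{assumption}

This condition is generic. Take any continuously differentiable demand functions and add $A_i\xi$ to those of $n$ consumers, with $n$ as in Theorem \ref{t1}. This leaves $\partial_pD_i$ unchanged. Applying Theorem \ref{t1}(b) on a countable dense set of states shows that Assumption \ref{a4} then holds for almost every $(A_1,\dots,A_n)$.

\begin{theorem}\label{t3}
Suppose two structures $(K,S,D)$ and $(\tilde K,\tilde S,\tilde D)$ satisfy Assumption \ref{a3} and have the same equilibrium set, and the first satisfies Assumption \ref{a4}. If $\Phi(p_0,\xi)=\tilde\Phi(p_0,\tilde\xi)$, then
\[
\tilde D_i(p,\tilde\xi)=D_i(p,\xi)
\]
for every $i$ and every $p$ in the connected component of $\{p:(p,\xi)\in S\}$ that contains $p_0$.
\end{theorem}

Thus each consumer's demand curve is identified in each period, holding fixed the shock that occurred in that period. So are her elasticities and the change in surplus $-\int D_i(p,\xi)'dp$ along a price path. Nothing is assumed about the distribution of $(p_t,\xi_t)$ beyond its support.

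The theorem extends to income effects when mean demand $D_i(p,y,\xi)$ has a symmetric Slutsky matrix $\partial_pD_i+\partial_yD_i\,D_i'$ and the equilibrium set records whole Engel curves. Index consumers by pairs $(i,y)$. The two structures then have the same term $\partial_yD_i\,D_i'$ at corresponding states, so their price Jacobians differ by a symmetric matrix. This is the only consequence of symmetry that the proof uses.

\section{A Discrete Choice Model with Market-Level Shocks}\label{sec4}

This section replaces genericity with an economic condition that is necessary and sufficient in random utility models.

A consumer is a pair $i=(a,b)$, where $a\in\R^J$ is a vector of fixed effects and $b$ collects all other permanent differences. She chooses among $J\ge2$ goods and an outside option, with utilities
\[
u_{ijt}=a_j+g_j(\xi_t,b)-\theta_{it}p_{jt}+\varepsilon_{ijt},\qquad u_{i0t}=\varepsilon_{i0t}.
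\]
The function $g$ is unknown, $\theta_{it}>0$, and $(\theta_{it},\varepsilon_{it})$ has an unknown distribution that depends on $b$. The choice probabilities can be written $D_i=\sigma(\delta;p,b)$ with $\delta=a+g(\xi,b)$. Let $H_i=\partial_\delta\sigma$.

\begin{assumption}\label{a5}
(i) Ties have probability zero, $\sigma$ is continuously differentiable in $(\delta,p)$, and $g$ is continuously differentiable in $\xi$. (ii) Assumption \ref{a3} holds on a product $P\times\Xi$ of open sets. (iii) For each $b$, either $a$ ranges over $\R^J$, or $a$ ranges over a nonempty open set and $\sigma$ is a mixed logit, meaning that $\sigma_j=E[e^{\delta_j+m_j}/(1+\sum_ke^{\delta_k+m_k})]$ for a random vector $m$ whose distribution depends only on $(p,b)$.
\end{assumption}

We say that the shock contains a \emph{hidden price} if some nonempty open subset of $\Xi$ has continuously differentiable coordinates $(z,w)\in\R^J\times\R^{K-J}$ in which
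\[
g(z,w,b)=\tau(w,b)\,z+g_0(w,b)\quad\text{for all } b,
\]
where $\tau$ is a scalar. Every consumer then treats $z$ as she would a vector of rebates, although consumers may differ in how much they care about it.

\begin{theorem}\label{t4}
Suppose Assumption \ref{a5} holds. Competing structures need only satisfy Assumption \ref{a3}.
\begin{enumerate}[(a)]
\item If there is no hidden price, the conclusion of Theorem \ref{t3} holds for every open $S\subset P\times\Xi$.
\item If there is a hidden price, there is an open $S\subset P\times\Xi$ on which another structure generates the same data and has different price effects.
\item In either case, at corresponding states any structure with the same equilibrium set has $\partial_p\tilde D_i=\partial_pD_i+\tau_iH_i$ for some scalars $\tau_i$.
\end{enumerate}
\end{theorem}

There are three immediate consequences. First, with fewer shocks than goods there is no hidden price, so demand is always identified. Second, let $\xi_j$ be the unobserved quality of good $j$ and $g_j=\beta_j(b)\xi_j$. A hidden price exists exactly when the vectors $\beta(b)$ are all proportional. Demand is therefore identified as soon as two types of consumer disagree about the relative importance of two qualities. The specification of Berry, Levinsohn, and Pakes (1995), with $\beta_j(b)=1$, is a case where they all agree.

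Third, if $\theta_{it}$ is a function of $b$, then $\partial_pD_i=-\theta H_i$. By (c) each consumer's Jacobian is identified up to a scalar. Her diversion ratios are then identified among structures with nonzero own-price effects, whether or not there is a hidden price.

\section{Estimation of the Nonparametric Demand Model}\label{sec5}

This section estimates the model of Section \ref{sec3} by applying (\ref{prog}) to periods with similar states. The states remain arbitrary random vectors that may depend on all the $\eta$'s.

Let $d=J+K$ and $\ell=\log(NT)$, and give values of $\Phi$ the norm $\|(p,D)\|^2=|p|^2+\|D\|_N^2$. The following is a quantitative version of the earlier conditions, with constants $0<\kappa\le1\le L$.

\begin{assumption}\label{a6}
\begin{enumerate}[(i)]
\item The states lie in a compact convex set $S\subset\{|s|\le L\}$ that contains a ball of radius $\kappa$. On $S$, $D_i$ and its Jacobian are bounded by $L$, the Jacobian is $L$-Lipschitz, and $\partial_pD_i$ is symmetric.
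\item For all $s,\tilde s\in S$ and all $\Gamma$, $\|\Phi(s)-\Phi(\tilde s)\|\ge\kappa|s-\tilde s|$ and $\|\sk(\Lambda(s)\Gamma)\|_N\ge\kappa\|\Lambda(s)\Gamma\|_N$.
\item The $\eta_{it}$ are independent over $i$ and $t$ and identically distributed over $t$. For every cube $Q$,
\[
E\exp\Big(\sup_{s\in S}\frac{|f_i(s,\eta_{it})|^2}{L^2}\Big)\le2,\qquad
E\sup_{s,\tilde s\in Q\cap S}|f_i(s,\eta_{it})-f_i(\tilde s,\eta_{it})|\le L\operatorname{diam}Q .
\]
\end{enumerate}
\end{assumption}

The suprema are assumed measurable. Part (iii) allows $f_i$ to be discontinuous. It holds in discrete choice when utilities are Lipschitz in the state and utility differences have bounded densities.

We also need the states to spread out. Let $r_0=T^{-1/(d+2)}$. We say that the sample \emph{covers} $S$ if every ball with center in $S$ and radius $r\in[r_0,\kappa]$ contains between $\kappa Tr^d$ and $LTr^d$ of $s_1,\dots,s_T$. For suitable constants this has probability tending to one if, for example, the states are i.i.d.\ with a density bounded above and away from zero.

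The estimator has three steps, none of which uses $K$. First, set $\Delta(t,t)=0$ and
\[
\Delta(t,u)=|p_t-p_u|+\max_{v\ne t,u}|\langle q_t-q_u,q_v\rangle_N|,\qquad U_t(h)=\{u:\Delta(t,u)\le h\}.
\]
Let $h_t$ be the smallest $h\ge(\ell/N)^{1/4}$ with $h^4|U_t(h)|\ge1$, and put $U_t=U_t(h_t)$.

Second, let $\hat D_t$ be the average of $q_u$ over $U_t$. Let $\hat B_t$ be the estimate from (\ref{prog}) using only the periods in $U_t$, with $\lambda=h_t^2|U_t|^{1/2}$.

Third, to move from $p_t$ to a counterfactual price $p$, put $\pi_k=p_t+k(p-p_t)/T$ and
\[
x_0=\hat D_t,\qquad x_{k+1}=x_k+\hat B_{u_k}(\pi_{k+1}-\pi_k),
\]
where $u_k$ minimizes $\|(p_u,\hat D_u)-(\pi_k,x_k)\|$ over $u$. The estimate of $D(p,\xi_t)$ is $\hat D_t(p)=x_T$.

\begin{theorem}\label{t5}
Suppose Assumption \ref{a6} holds, and let
\[
R=T^{-1/(d+4)}+(\ell/N)^{1/4}.
\]
There are $c,C>0$, depending only on $J,K,\kappa,L$, with the following property when $R\le c$. Outside an event of probability $1/(NT)$, if the sample covers $S$, then for all $t$ and all $p$ with $(p,\xi_t)\in S$,
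\[
\|\hat B_t-\partial_pD(s_t)\|_N\le CR,\qquad\|\hat D_t(p)-D(p,\xi_t)\|_N\le CR .
\]
Without symmetry of $\partial_pD_i$, the bounds hold with $R+\sup_s\|\sk\partial_pD(s)\|_N$ in place of $R$.
\end{theorem}

Integrating $\hat D_t(p)$ along a line segment estimates changes in consumer surplus at the same rate. The last statement covers general income effects. For smooth utility-maximizing demand the Slutsky equation gives $\sk\partial_pD_i=-\sk E[\partial_yf_i\,f_i']$, so the extra error is small for goods with small income effects. The rate for price effects cannot be improved, apart from the logarithm.

\begin{theorem}\label{t6}
For each $J\ge2$ and $K\ge0$ there are $\kappa,L,c>0$ with the following property for all large $N$ and $T$. For any estimator $(\check B_t)_t$, even one that observes $\xi_t$, there is a model satisfying Assumption \ref{a6} in which, with probability at least $c$, the sample covers $S$ and
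\[
\max_t\|\check B_t-\partial_pD(s_t)\|_N\ge c\big(T^{-1/(d+4)}+N^{-1/4}\big).
\]
\end{theorem}

The first term is the usual rate for the derivative of a regression function (Stone, 1980), and the proof obtains it with randomized prices. Hence when $N\ge T^{4/(d+4)}\ell$, endogenous prices and unobserved shocks have no cost in rate. The second term arises because an unrestricted pricing rule can respond to the average idiosyncratic shock of the sampled consumers.

\section{Conclusion}

We have shown that a large consumer panel generically identifies individual demand for two or more goods when prices respond arbitrarily to unobserved common shocks. Symmetry of price effects, combined with differences across consumers in exposure to the shocks, does the work usually done by instruments. In discrete choice the only obstacle is a shock that everyone treats as a price. A single quadratic program, applied globally or locally, estimates price effects at essentially the best possible rate.

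We have not developed confidence intervals. These would be especially useful when $\kappa$ is small, which is the analogue here of a weak instrument. Point identification when unrestricted income effects interact with idiosyncratic tastes also remains open.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Abaluck, J. and A. Adams-Prassl (2021). What do consumers consider before they choose? Identification from asymmetric demand responses. \emph{Quarterly Journal of Economics} 136.

Allen, R. and J. Rehbeck (2019). Identification with additively separable heterogeneity. \emph{Econometrica} 87.

Bai, J. (2009). Panel data models with interactive fixed effects. \emph{Econometrica} 77.

Berry, S. and P. Haile (2014). Identification in differentiated products markets using market level data. \emph{Econometrica} 82.

Berry, S. and P. Haile (2024). Nonparametric identification of differentiated products demand using micro data. \emph{Econometrica} 92.

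Berry, S., J. Levinsohn, and A. Pakes (1995). Automobile prices in market equilibrium. \emph{Econometrica} 63.

Borusyak, K., J. Chen, P. Hull, and L. Lei (2026). Nonparametric identification of demand without exogenous product characteristics. arXiv:2512.23211.

Browning, M. and P.-A. Chiappori (1998). Efficient intra-household allocations: A general characterization and empirical tests. \emph{Econometrica} 66.

Chernozhukov, V., B. Deaner, Y. Gao, J. Hausman, and W. Newey (2026). Linear estimation of structural and causal effects for nonseparable panel data. arXiv:2607.28291.

Feng, Y. (2026). Causal inference in possibly nonlinear factor models. arXiv:2008.13651.

Fuertes-Pina, J. (2026). Nonparametric identification and estimation of demand price elasticities under endogeneity. arXiv:2612.32651.

Kelly, J. (1975). Linear cross-equation constraints and the identification problem. \emph{Econometrica} 43.

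Kennan, J. (1989). Simultaneous equations bias in disaggregated econometric models. \emph{Review of Economic Studies} 56.

Lewbel, A. (2001). Demand systems with and without errors. \emph{American Economic Review} 91.

MacKay, A. and N. Miller (2025). Estimating models of supply and demand: Instruments and covariance restrictions. \emph{American Economic Journal: Microeconomics} 17.

Moon, S. and W. Newey (2026). Panel data estimation of individual demand in markets with many consumers. arXiv:2606.11047.

Pesaran, M. H. (2006). Estimation and inference in large heterogeneous panels with a multifactor error structure. \emph{Econometrica} 74.

Rigobon, R. (2003). Identification through heteroskedasticity. \emph{Review of Economics and Statistics} 85.

Roberts, K. (1979). The characterization of implementable choice rules. In J.-J. Laffont (ed.), \emph{Aggregation and Revelation of Preferences}. North-Holland.

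Stone, C. (1980). Optimal rates of convergence for nonparametric estimators. \emph{Annals of Statistics} 8.

Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

Wang, J., Q. Zhao, T. Hastie, and A. Owen (2017). Confounder adjustment in multiple hypothesis testing. \emph{Annals of Statistics} 45.

Zhang, Y., E. Levina, and J. Zhu (2017). Estimating network edge probabilities by neighbourhood smoothing. \emph{Biometrika} 104.

}

\appendix
\section{Appendix}

Below, $c$ and $C$ are positive constants that may change from line to line and depend only on the quantities allowed in the theorem being proved.

\subsection*{Proof of Theorem \ref{t1}}
\begin{proof}
(a) If Assumption \ref{a1}(ii) fails, there is $\Gamma$ such that the $\Lambda_i\Gamma$ are all symmetric and not all zero. For any real $x$, the slopes $B_i+x\Lambda_i\Gamma$ and shocks $\xi_t-x\Gamma p_t$ give the same $q_{it}$.

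(b) The linear map $\Gamma\mapsto(\sk(\Lambda_i\Gamma))_{i\le n}$ is injective when one of its maximal minors is nonzero. The minors are polynomials in the loadings, so one injective example suffices.

For $n=2K$, take the $J\times K$ matrices with a single one in position $(j,k)$, for $j=1,2$ and $k\le K$. Symmetry of $\Lambda_i\Gamma$ for such a matrix says that row $k$ of $\Gamma$ is a multiple of $e_j'$. Since this holds for $j=1$ and $j=2$, the row is zero.

For $K=J\ge3$, take $\Lambda_1=I$, $\Lambda_2=\operatorname{diag}(1,\dots,J)$, and $\Lambda_3$ with ones on and above the diagonal and twos below it. The first two conditions force $\Gamma=\operatorname{diag}(\gamma_1,\dots,\gamma_J)$. The third gives $\gamma_k=2\gamma_j$ for $j<k$. Then $2\gamma_1=\gamma_3=2\gamma_2=4\gamma_1$, so $\Gamma=0$. For general $K$, pad $\Gamma$ with zero rows and use three such consumers for each block of $J$ rows.
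\end{proof}

\subsection*{Proof of Theorem \ref{t2}}

We use two lemmas. The first is deterministic, which is why price formation can be left unrestricted.

\begin{lemma}\label{l1}
Suppose that, on the periods used in (\ref{prog}), $q_{it}=\alpha_i+B_ip_t+\Lambda_i\xi_t+r_{it}$, where $\|\sum_tx_tr_t\|_N\le\rho|x|$ for all real vectors $x$. Suppose Assumption \ref{a1}(ii) holds and some feasible $W^*$ has $\sum_t\xi_tw_t^{*\prime}=0$. Then
\[
\|\hat B-B\|_N\le\frac2\kappa\Big(1+\frac\rho\lambda\Big)A,\qquad A=\|\sk B\|_N+(\rho+\lambda)|W^*| .
\]
\end{lemma}
\begin{proof}
For feasible $W$,
\[
B_i(W)=B_i+\Lambda_i\Gamma(W)+\sum_tr_{it}w_t',\qquad\Gamma(W)=\sum_t\xi_tw_t'.
\]
Applying the hypothesis to each column shows that the last term has $\|\cdot\|_N$ norm at most $\rho|W|$. Since $\Gamma(W^*)=0$, the objective at $W^*$ is at most $A^2$. Hence $\|\sk\hat B\|_N\le A$ and $|\hat W|\le A/\lambda$. It follows that
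\[
\kappa\|\Lambda\Gamma(\hat W)\|_N\le\|\sk(\Lambda\Gamma(\hat W))\|_N\le\|\sk\hat B\|_N+\|\sk B\|_N+\rho|\hat W|\le(2+\rho/\lambda)A .
\]
Finally, $\|\hat B-B\|_N\le\|\Lambda\Gamma(\hat W)\|_N+\rho A/\lambda$ and $\kappa\le1$.
\end{proof}

\begin{lemma}\label{l2}
Let $\zeta_{it}\in\R^J$, for $i\le N$ and $t\le n$, be independent with mean zero and $E\exp(|\zeta_{it}|^2/L^2)\le2$. For $y>0$, with probability at least $1-e^{-y}$,
\[
\Big\|\sum_tx_t\zeta_t\Big\|_N\le C\sqrt{\frac{N+n+y}{N}}\,|x|\quad\text{for all }x\in\R^n,
\]
where $C$ depends only on $J$ and $L$.
\end{lemma}
\begin{proof}
This is the standard net argument (Vershynin, 2018, Section 4.4). Let $Z$ be the $NJ\times n$ matrix with blocks $\zeta_{it}$. For unit vectors $a$ and $x$, the sum $a'Zx=\sum_{i,t}x_ta_i'\zeta_{it}$ has independent centered sub-Gaussian terms, so $P(a'Zx>z)\le e^{-cz^2}$. The operator norm of $Z$ is at most twice the maximum of $a'Zx$ over $1/4$-nets of the two spheres, which can be taken to have at most $9^{NJ+n}$ pairs. Take $z^2=C(N+n+y)$.
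\end{proof}

\begin{proof}[Proof of the theorem]
Let $w_t^*=(\sum_u\tilde p_u\tilde p_u')^{-1}\tilde p_t$. By the normal equations, $W^*$ is feasible and $\sum_t\xi_tw_t^{*\prime}=0$. Also $|W^*|^2=\operatorname{tr}(\sum_u\tilde p_u\tilde p_u')^{-1}\le J/(T\nu^2)$. Lemma \ref{l2} with $y=N+T$ allows $\rho=C\lambda$ in Lemma \ref{l1}. The result follows because $\lambda/\sqrt T\le T^{-1/2}+N^{-1/2}$.
\end{proof}

\subsection*{Proof of Theorem \ref{t3}}
\begin{proof}
By Assumption \ref{a3}(ii), $\psi=\Phi^{-1}\circ\tilde\Phi$ is a homeomorphism from $\tilde S$ onto $S$. It preserves prices, so $\psi(p,\tilde\xi)=(p,\phi(p,\tilde\xi))$ for some function $\phi$.

We first show that $\psi$ is continuously differentiable. At any $s\in S$ we can choose $K$ scalar components of $(D_i)_i$ whose Jacobian in $\xi$ is nonsingular. Together with $p$ they form a local diffeomorphism $\Psi$. Let $\tilde\Psi$ consist of the same components of $\tilde\Phi$. By continuity of $\psi$, we have $\psi=\Psi^{-1}\circ\tilde\Psi$ near $\psi^{-1}(s)$, which proves the claim. The same argument applies to $\psi^{-1}$. Thus $\psi$ is a diffeomorphism, $\tilde K=K$, and $\partial_{\tilde\xi}\phi$ is nonsingular.

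Differentiating $\tilde D_i(p,\tilde\xi)=D_i(p,\phi(p,\tilde\xi))$ gives
\begin{equation}\label{chain}
\partial_p\tilde D_i=\partial_pD_i+\Lambda_i\,\partial_p\phi .
\end{equation}
Both price Jacobians are symmetric, so $\Lambda_i\,\partial_p\phi$ is symmetric for every $i$. By Assumption \ref{a4}, $\partial_p\phi=0$ on a dense subset of $\tilde S$, and by continuity everywhere.

The Jacobians of $\psi$ and $\psi^{-1}$ are therefore block diagonal. The shock component of $\psi^{-1}(p,\xi)$ has zero derivative in $p$, so it equals $\tilde\xi$ throughout the stated component. For those $p$ we have $\tilde\Phi(p,\tilde\xi)=\Phi(p,\xi)$.
\end{proof}

\subsection*{Proof of Theorem \ref{t4}}

Note that $H_i$ is symmetric, because $\sigma$ is the gradient in $\delta$ of the expected change in maximum utility. The following lemma is in the spirit of Roberts (1979), and likewise needs at least three alternatives.

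\begin{lemma}\label{l3}
Fix $(p,\xi,b)$. If $A$ is a $J\times J$ matrix and $H_{(a,b)}A$ is symmetric for every $a$ in the population, then $A$ is a multiple of $I$.
\end{lemma}
\begin{proof}
Write $H(\delta)=\partial_\delta\sigma(\delta)$. We first check that $H(\delta)A$ is symmetric for all $\delta\in\R^J$. This is immediate if $a$ ranges over $\R^J$. In the mixed logit case, consider complex $\delta$ with $|\operatorname{Im}\delta_k|<\pi/3$ for all $k$. There
\[
\operatorname{Re}\Big(1+\sum_ke^{\delta_k+m_k}\Big)\ge\frac12\Big(1+\sum_k|e^{\delta_k+m_k}|\Big),
\]
so the logit probabilities are holomorphic and bounded by $2$ for every $m$. Hence $\sigma$ is analytic, and symmetry on an open set extends to $\R^J$.

The field $\delta\mapsto A'\sigma(\delta)$ thus has the symmetric Jacobian $A'H=HA$. For each $n>0$, the field $\delta\mapsto A'\sigma(n\delta)$ then integrates to zero around every closed polygon. Put $\delta_0=0$ and $e_0=0$. As $n\to\infty$, $\sigma(n\delta)\to e_j$ whenever $\delta_j$ is the unique largest of $\delta_0,\dots,\delta_J$.

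Take $j\ne k$ in $\{0,\dots,J\}$ and a point $\delta^*$ at which $\delta_j^*=\delta_k^*$ exceeds all the other coordinates. Let $x$ be orthogonal to $e_j-e_k$. Integrate around the rectangle with vertices $\delta^*\pm\epsilon(e_j-e_k)\pm\epsilon x$, for small $\epsilon$, and let $n\to\infty$ using dominated convergence. The limiting field is $A'e_j$ on one half of the rectangle and $A'e_k$ on the other. The two sides parallel to $e_j-e_k$ cancel, and the other two give $x'A'(e_j-e_k)=0$.

So every $e_j-e_k$ is an eigenvector of $A'$. Taking $k=0$ shows that $A$ is diagonal. Taking $j,k\ge1$ shows that its diagonal entries are equal.
\end{proof}

\begin{proof}[Proof of the theorem]
Take a structure with the same equilibrium set, and let $\phi$ be as in the proof of Theorem \ref{t3}. Here $\Lambda_i=H_i\,\partial_\xi g$. Equation (\ref{chain}) and Lemma \ref{l3} give
\begin{equation}\label{scalar}
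\partial_\xi g(\phi(p,\tilde\xi),b)\,\partial_p\phi(p,\tilde\xi)=\tau(p,\tilde\xi,b)\,I
\end{equation}
for a scalar $\tau$. Substituting in (\ref{chain}) proves (c).

(a) Suppose $\partial_p\phi\ne0$ at some point, and work in an open box around it. By (\ref{scalar}), the $j$th component of $g(\phi(p,\tilde\xi),b)$ depends on $p$ only through $p_j$, and has derivative $\tau$. Using $j=1$ and $j=2$, we see that $\tau$ depends on $p$ only through $p_1$ and also only through $p_2$. So it does not depend on $p$, and
\[
g(\phi(p,\tilde\xi),b)=\tau(\tilde\xi,b)\,p+g_0(\tilde\xi,b).
\]
By Assumption \ref{a3}(ii), the left side of (\ref{scalar}) is nonzero at our point for some $b$. Hence $\partial_p\phi$ has rank $J$ there. Since $\partial_{\tilde\xi}\phi$ is nonsingular, some $K-J$ of its columns complete those of $\partial_p\phi$ to a basis of $\R^K$. Let $w$ be the corresponding coordinates of $\tilde\xi$, and hold the others fixed. Then $(p,w)\mapsto\phi$ is a local diffeomorphism into $\Xi$, and $z=p$ is a hidden price.

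If there is no hidden price we therefore have $\partial_p\phi=0$ everywhere, and the last paragraph of the proof of Theorem \ref{t3} applies.

(b) Let $O\subset\Xi$ be the open set with coordinates $(z,w)$, and take $S=P\times O$. For $\epsilon\ne0$, define the shock $(\tilde z,w)=(z-\epsilon p,w)$ and demand $\tilde f_i(p,\tilde z,w,\eta)=f_i(p,\tilde z+\epsilon p,w,\eta)$. The data are unchanged. The new states are a diffeomorphic image of the old, so Assumption \ref{a3}(ii) still holds. Moreover,
\[
\partial_p\tilde D_i-\partial_pD_i=\epsilon\,\partial_zD_i=\epsilon\,\tau(w,b)H_i .
\]
This is symmetric for all $i$, and it is nonzero for some $i$ by Assumption \ref{a3}(ii).
\end{proof}

\subsection*{Proof of Theorem \ref{t5}}
\begin{proof}
Taking $R$ small makes $T$ large and makes $\ell/N$ and $r_0/R$ small. We use this without further comment. Let $\zeta_{it}(s)=f_i(s,\eta_{it})-D_i(s)$, and let $s^\circ$ be the center of a ball of radius $\kappa$ in $S$.

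\medskip\noindent\emph{Step 1: the idiosyncratic shocks.}
We show that with probability at least $1-1/(NT)$, for every choice of $s_1,\dots,s_T\in S$, every set of periods $U$, every real vector $x$, and all $u\ne v$,
\begin{align}
\Big\|\sum_{u\in U}x_u\zeta_u(s_u)\Big\|_N&\le C\big(1+\sqrt{|U|\ell/N}\big)|x|,\label{op}\\
\big|\langle f(s_u,\eta_u),f(s_v,\eta_v)\rangle_N-\langle D(s_u),D(s_v)\rangle_N\big|&\le C\sqrt{\ell/N}.\label{gram}
\end{align}
Because these hold for all choices of states, they hold for the realized ones, however those depend on $\eta$.

Partition $S$ into at most $e^{C\ell}$ cells, each inside a cube of diameter $N^{-2}$, and choose a grid point in each. Let $o_{it}$ be the oscillation of $f_i(\cdot,\eta_{it})$ over a given cell, and put $\gamma=1/(16L^2)$. Assumption \ref{a6}(iii) gives $Eo_{it}\le LN^{-2}$ and $E\exp(4\gamma o_{it}^2)\le2$. Since $e^{\gamma z^2}-1\le Cz^{1/2}e^{2\gamma z^2}$ for $z\ge0$, Cauchy--Schwarz gives $E\exp(\gamma o_{it}^2)\le1+C/N$. By independence, $E\exp(\gamma\sum_io_{it}^2)\le C$.

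Markov's inequality and a union bound now give $\sum_io_{it}^2\le C\ell$ for all cells and periods, except with probability $1/(3NT)$. On that event, moving $s_t$ to its grid point changes each of $f(s_t,\eta_t)$, $D(s_t)$, and $\zeta_t(s_t)$ by at most $C\sqrt{\ell/N}$ in $\|\cdot\|_N$.

There are at most $e^{Cn\ell}$ ways to choose $n$ periods and a grid point for each. Lemma \ref{l2}, with $y$ a large multiple of $n\ell$, and a union bound over these choices and over $n$ give (\ref{op}) at grid points, except with probability $1/(3NT)$. Moving off the grid adds at most $C\sqrt{\ell/N}\sum_u|x_u|\le C\sqrt{|U|\ell/N}\,|x|$. This proves (\ref{op}). The case $|U|=1$ shows that $\|f(s,\eta_t)\|_N\le C$ for all $s$ and $t$.

For $u\ne v$ and grid points $s,\tilde s$, the products $f_i(s,\eta_{iu})'f_i(\tilde s,\eta_{iv})$ are independent over $i$ and sub-exponential, with means $D_i(s)'D_i(\tilde s)$. Bernstein's inequality and a union bound give (\ref{gram}) at grid points, except with probability $1/(3NT)$. Moving off the grid adds at most $C\sqrt{\ell/N}$.

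From now on assume (\ref{op}), (\ref{gram}), and that the sample covers $S$. The rest of the proof is deterministic.

\medskip\noindent\emph{Step 2: the distance $\Delta$.}
For distinct $s,\tilde s\in S$ let $a=|s-\tilde s|$. We claim that
\[
m:=\sup_{x\in S}|\langle\Phi(s)-\Phi(\tilde s),\Phi(x)\rangle|\ge ca .
\]
Fix a small constant $\epsilon\in(0,1)$. If $a\ge\epsilon$, then $2m\ge\|\Phi(s)-\Phi(\tilde s)\|^2\ge\kappa^2\epsilon a$.

If $a<\epsilon$, put $e=(s-\tilde s)/a$, $x_0=s+\epsilon(s^\circ-s)$, and $x_1=x_0+\epsilon\kappa e$. Both points are in $S$ by convexity. The quotients
\[
\frac{\Phi(s)-\Phi(\tilde s)}{a}\qquad\text{and}\qquad\frac{\Phi(x_1)-\Phi(x_0)}{\epsilon\kappa}
\]
are averages of the derivative of $\Phi$ in direction $e$ over segments within $C\epsilon$ of $s$. So they differ by at most $C\epsilon$. The first has norm between $\kappa$ and $C$, so their inner product is at least $\kappa^2-C\epsilon\ge\kappa^2/2$. Hence $2m\ge\epsilon\kappa^3a/2$, proving the claim.

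Apply the claim to $s_t$ and $s_u$. Every $x\in S$ is within $r_0$ of at least three sample states, and so of some $s_v$ with $v\ne t,u$. Restricting the supremum to these $s_v$ lowers it by at most $Cr_0a\le ca/2$. The price part of the inner product is at most $L|p_t-p_u|$. With (\ref{gram}) and the Lipschitz bound on $D$, this gives
\[
c|s_t-s_u|-C\sqrt{\ell/N}\le\Delta(t,u)\le C|s_t-s_u|+C\sqrt{\ell/N}.
\]
For $h\ge(\ell/N)^{1/4}$ the terms $C\sqrt{\ell/N}$ are at most $h/2$. So there are constants $c_1,C_1$ with
\begin{equation}\label{nbhd}
\{u:|s_u-s_t|\le c_1h\}\subset U_t(h)\subset\{u:|s_u-s_t|\le C_1h\}.
\end{equation}

\medskip\noindent\emph{Step 3: the bandwidth.}
If $h$ is a large enough constant multiple of $R$, coverage and (\ref{nbhd}) give $h^4|U_t(h)|\ge\kappa c_1^dTh^{d+4}\ge1$. Hence $h_t\le CR$. In the other direction,
\[
1\le h_t^4|U_t|\le LTh_t^4\max(C_1h_t,r_0)^d .
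\]
If $C_1h_t\le r_0$, the right side would be at most $CTr_0^{d+4}=CT^{-2/(d+2)}<1$. So $C_1h_t>r_0$, and therefore $h_t\ge cT^{-1/(d+4)}$. Writing $h=h_t$ and $n=|U_t|$, we conclude that $cR\le h\le CR$ and $n\le CTh^d$.

\medskip\noindent\emph{Step 4: price effects.}
Shrink the ball of radius $\kappa$ around $s^\circ$ toward $s_t$ by the factor $c_1h/(2L)$. The result is a ball in $S$, with center $x_0$ and radius $4r$, that lies within $c_1h$ of $s_t$. Here $r=ch\ge r_0$.

Let $\bar s$ be the mean of $s_u$ over $U_t$, and let $e$ be a unit vector. The balls of radius $r$ around $x_0\pm2re$ each contain at least $\kappa Tr^d$ states, all from periods in $U_t$. On one of these balls $|e'(s-\bar s)|\ge r$ throughout. Hence the smallest eigenvalue of
\[
\Sigma=\sum_{u\in U_t}(s_u-\bar s)(s_u-\bar s)'
\]
is at least $\kappa Tr^{d+2}\ge cnh^2$. Let $w_u^*$ be the first $J$ coordinates of $\Sigma^{-1}(s_u-\bar s)$. Then $W^*$ is feasible, $\sum_u\xi_uw_u^{*\prime}=0$, and $|W^*|^2\le\operatorname{tr}\Sigma^{-1}\le C/(nh^2)$.

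Expanding $D_i$ around $s_t$ gives the linear model of Lemma \ref{l1} on $U_t$, with $B_i=\partial_pD_i(s_t)$ and $\Lambda_i=\Lambda_i(s_t)$. The residual $r_{iu}$ is $\zeta_{iu}(s_u)$ plus a remainder bounded by $Ch^2$. By (\ref{op}) the lemma applies with
\[
\rho\le C\big(1+\sqrt{n\ell/N}+h^2\sqrt n\big)\le C\lambda,
\]
because $\lambda=h^2\sqrt n\ge1$ and $h^2\ge\sqrt{\ell/N}$. Since $\lambda|W^*|\le Ch$, we obtain
\[
\|\hat B_t-\partial_pD(s_t)\|_N\le CR^*,\qquad R^*=R+\sup_s\|\sk\partial_pD(s)\|_N .
\]
Under symmetry $R^*=R$. Similarly, (\ref{op}) with $x_u=1/n$ gives $\|\hat D_t-D(s_t)\|_N\le Ch+C\lambda/\sqrt n\le CR$.

\medskip\noindent\emph{Step 5: counterfactual demand.}
By convexity $(\pi_k,\xi_t)\in S$. Let $\epsilon_k=\|x_k-D(\pi_k,\xi_t)\|_N$. Some sample state is within $r_0$ of $(\pi_k,\xi_t)$, so the minimum that defines $u_k$ is at most $\epsilon_k+CR$. Therefore $\|\Phi(s_{u_k})-\Phi(\pi_k,\xi_t)\|\le2\epsilon_k+CR$.

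By Assumption \ref{a6}(ii), $|s_{u_k}-(\pi_k,\xi_t)|\le C(\epsilon_k+R)$. Step 4 and the Lipschitz bound on the Jacobian then give $\|\hat B_{u_k}-\partial_pD(\pi_k,\xi_t)\|_N\le C(\epsilon_k+R^*)$. A Taylor expansion yields
\[
\epsilon_{k+1}\le\epsilon_k+\frac CT\Big(\epsilon_k+R^*+\frac1T\Big).
\]
Since $\epsilon_0\le CR$ and $1/T\le R$, iteration gives $\epsilon_T\le CR^*$.
\end{proof}

\subsection*{Proof of Theorem \ref{t6}}
\begin{proof}
Let the states be i.i.d.\ uniform on $S=[0,1]^d$. For small $\kappa$ and large $L$, the sample covers $S$ with probability tending to one. Indeed, each ball in the definition lies between two balls of comparable radius from a fixed family of polynomial size in $T$. Each of those has expected count at least $cT^{2/(d+2)}$, so Chernoff's bound applies.

Let $q_{it}=D_i(s_t)+\eta_{it}$, with $\eta_{it}$ i.i.d.\ standard normal. Start from $D_i^0(s)=-p+\Lambda_i\xi$, where $\Lambda_i$ cycles through the $2K$ matrices used in the proof of Theorem \ref{t1}(b). For $N\ge2K$ we have $\|\sk(\Lambda\Gamma)\|_N\ge c|\Gamma|$ and $\|\Lambda x\|_N\ge c|x|$. So Assumption \ref{a6} holds with fixed constants for $D^0$. It also holds for all perturbations of $D^0$ that have symmetric price Jacobians, small values and first derivatives, and bounded second derivatives. The perturbations below are of this kind. It suffices to prove the bound for whichever of the two terms is larger.

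\medskip\noindent\emph{The term $T^{-1/(d+4)}$.}
Let the states be independent of $\eta$, and put $h=T^{-1/(d+4)}$. Let $\chi$ be smooth, supported in the unit ball of $\R^d$, and equal to $x_1^2/2$ on the ball of radius $1/2$. With $s^\circ$ the center of $S$, set
\[
V(s)=h^3\chi\big((s-s^\circ)/h\big),\qquad D_i=D_i^0+\omega_i\nabla_pV,
\]
where the $\omega_i$ are independent uniform signs.

Condition on states that cover $S$. Some $s_t$ is within $h/2$ of $s^\circ$, and there the $(1,1)$ entry of $\partial_pD_i$ is $-1+\omega_ih$. Also $\sum_u|\nabla_pV(s_u)|^2\le Ch^4\cdot LTh^d\le C$. Given the other signs, guessing $\omega_i$ is a test between two normal distributions with identity covariance and means a bounded distance apart. So every guess is wrong with probability at least some $c_0>0$.

Guess $\omega_i$ by the sign of one plus the $(1,1)$ entry of $\check B_{it}$. The fraction of wrong guesses has mean at least $c_0$, so it is at least $c_0/2$ with probability at least $c_0/2$. In that event $\|\check B_t-\partial_pD(s_t)\|_N\ge h\sqrt{c_0/2}$. Averaging over the states, some fixed vector of signs gives the required probability.

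\medskip\noindent\emph{The term $N^{-1/4}$.}
Put $h=N^{-1/4}$, and suppose $h\ge T^{-1/(d+4)}$. Now let $\chi:\R\to[-1,1]$ be smooth and odd, supported in $[-1,1]$, with $\chi(x)=x$ for $|x|\le1/2$. Set
\[
m(s)=\chi\big((p_1-\tfrac12)/h\big),\qquad D_i^\pm=D_i^0\pm N^{-1/2}m(s)\,e_1 .
\]
The perturbation has first derivatives of order $h$ and bounded second derivatives.

We construct i.i.d.\ pairs $(s_t,y_t)$ such that both $y_t-m(s_t)$ and $y_t+m(s_t)$ are standard normal. On the event $F_t=\{|p_{1t}-\frac12|\le h\}$, draw $y_t$ uniformly from $[-1,1]$, independently of $s_t$. Since $\chi$ is odd, the measure $\mu(A)=P(\{y_t\pm m(s_t)\in A\}\cap F_t)$ is the same for both signs. It has mass $2h$, support in $[-2,2]$, and density at most $h$. For large $N$ it is therefore bounded above by the standard normal distribution $\mathcal N$. Off $F_t$, where $m(s_t)=0$, draw $y_t$ from $(\mathcal N-\mu)/(1-2h)$. This completes the construction.

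Let $z_{it}\in\R^J$ be i.i.d.\ standard normal and independent of these pairs. Let $\bar z_t$ be the cross-sectional mean of their first coordinates, and define
\[
\eta_{it}^\pm=z_{it}-\bar z_te_1+N^{-1/2}\big(y_t\mp m(s_t)\big)e_1 .
\]
This replaces $\bar z_t$, which is independent of the deviations from it, by an independent variable with the same distribution. So for each sign the $\eta_{it}^\pm$ are i.i.d.\ standard normal. Moreover, $D_i^+(s_t)+\eta_{it}^+=D_i^-(s_t)+\eta_{it}^-$, so the two models produce identical data.

When the sample covers $S$, some state has $|p_{1t}-\frac12|\le h/2$. There the two price Jacobians differ by $2he_1e_1'$ for every consumer, so the estimator has error at least $h$ in one of the two models. For one of the models, this error and coverage occur together with probability at least half the probability of coverage.
\end{proof}

\end{document}
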